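\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\OP}{\mathrm{O}_{\mathbb{P}}}
\newcommand{\oP}{\mathrm{o}_{\mathbb{P}}}
\newcommand{\Kf}{\mathfrak{K}_4}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\textbf{Optimal estimation of a trawl function and its non-linear functionals under arbitrary memory}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trawl process with trawl function $a$ is observed with mesh $\Delta$ over a time span $T$. We determine how well $a$ and the functionals $\int_0^\infty g(a(s))\dd s$ can be estimated when the memory of the process is unknown. One estimator attains all the rates: the slope of the least concave majorant of the sample variogram. It has no tuning parameter and needs four moments and no smoothness of $a$. It estimates $a$ in $L^2(0,\infty)$ at the minimax rate $\Delta^{1/2}+T^{-3/8}$. For $p>1$, we show that $\int_0^\infty a^p$ can be estimated at rate $\sqrt T$ for every trawl function if and only if $p\ge3/2$. For a given trawl function we prove a central limit theorem under an integral test. The test is necessary for compound Poisson seeds and, under a positivity condition, for the Gaussian seed, where the estimator is also efficient. Below the threshold we find the exact minimax rates, which differ between Gaussian and jump-driven processes.
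\end{abstract}

\section{Introduction}

A trawl process is a stationary, infinitely divisible process $X_t=L(A_t)$. Here $L$ is a L\'evy basis, and $A_t$ is a translate of the region under the graph of a non-increasing integrable function $a$, the \textit{trawl function} \cite{BN11,BNBV}. When the seed of $L$ has unit variance, the autocovariance of $X$ is
\[
\Gamma(t)=\int_{|t|}^\infty a(s)\dd s .
\]
It can tend to zero arbitrarily slowly, whatever the marginal law. Inference within parametric families is developed, for example, in \cite{BLSV,DRR,SY}.

Suppose that $X$ is observed at times $0,\Delta,\ldots,n\Delta=T$. Sauri and Veraart \cite{SV} estimate $a(t)$ by a difference quotient $\hat a(t)$ of the sample autocovariance. For fixed $t$ they obtain asymptotic normality at rate $\sqrt T$, even under long memory. Quantities that involve all lags are harder. Sauri \cite{Sauri} inserts $\hat a$ into
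\[
\Lambda_t(g)=\int_t^\infty g(a(s))\dd s
\]
and proves a central limit theorem (CLT) that is insensitive to the memory, provided that $g(x)=\mathrm O(|x|^p)$ at the origin for some $p>3$. For $g(x)=x^2$ the plug-in estimator of $\Lambda_0(g)$ converges to twice the correct value, so $\hat a$ is not consistent in $L^2(0,\infty)$. Discarding large lags restores a CLT for $p\ge2$, but the admissible cut-offs depend on the unknown memory.

Two questions are left open by this work. How well can the function $a$ be estimated as a whole? And which of its functionals can be estimated at rate $\sqrt T$ when nothing is known about the memory?

\subsection*{Main contributions}

We answer both questions with the slope $\tilde a$ of the least concave majorant of the sample variogram. Unlike $\hat a$, it is itself a trawl function.

First, $\|\tilde a-a\|_2=\OP(\Delta^{1/2}+T^{-3/8})$ uniformly over trawl functions of bounded height and area. This is the minimax rate, and $\tilde a$ adapts to any polynomial decay of $\Gamma$ (Theorem \ref{th:L2}).

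Second, for $p>1$ and $n\Delta^3\to0$, the estimator $\int\tilde a^p$ is asymptotically normal at rate $\sqrt T$ as soon as
\begin{equation}\label{C}
\int_0^\infty s^2a(s)^{2p}\dd s+\Kf\int_0^\infty s\,a(s)^{2p-1}\dd s<\infty ,
\end{equation}
where $\Kf$ is the fourth cumulant of the seed (Theorem \ref{th:CLT}). Every trawl function satisfies \eqref{C} when $p\ge3/2$. For smaller $p$, and for any seed, no estimator is $\sqrt T$-consistent at all trawl functions. Condition \eqref{C} is also necessary locally for Gaussian and compound Poisson seeds, and in the Gaussian case our estimator is efficient (Theorem \ref{th:sharp}).

Third, we find the minimax rate for $\int a^p$ for every $p>1$ and every polynomial decay of $\Gamma$, including the logarithms at the critical exponents (Theorem \ref{th:rates}).

Several ingredients come from earlier work. Shephard and Yang \cite{SY} observed that the slope of the variogram reveals the trawl function, and Hosking \cite{Hosking} that differences of sample autocovariances are stable under long memory. Goldenshluger \cite{Gold} studied minimax estimation at a fixed lag in the related $M/G/\infty$ model. The concave majorant goes back to Grenander \cite{Gren}, and shape constraints were imposed on autocovariances of reversible Markov chains in \cite{BergSong,Geyer}. For independent observations from a monotone density, Mukherjee and Sen \cite{MS} proved that plugging in Grenander's estimator is efficient for twice differentiable integrands. In our problem the errors at different lags are dependent and do not vanish at large lags. To control them we combine an excess mass representation, in the spirit of \cite{MullerSaw}, with a moment bound for the variogram. That bound rests on the convexity of $\Gamma$ and on truncating each jump at a level that depends on its lifetime.

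\subsection*{Outline of the paper}

Section \ref{sec:prelim} fixes the model and the notation. The results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. Covariance computations and a CLT for the sample variogram are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}

Let $L$ be a homogeneous L\'evy basis on $\R^2$ with seed $L'$ and L\'evy measure $\nu$ (see \cite{BNBV}). We always assume that
\[
\Var(L')=1,\qquad \Kf:=\int x^4\nu(\dd x)<\infty .
\]
The seed is called \textit{Gaussian} if $L'\sim N(0,1)$. It is called \textit{compound Poisson} if $\nu$ is finite and $\log\E e^{\mathbf izL'}=\int(e^{\mathbf izx}-1)\nu(\dd x)$.

Let $\cA$ be the set of non-increasing, right-continuous, integrable functions $a:[0,\infty)\to[0,\infty)$. For $a\in\cA$ put
\[
A_t=\{(r,y):r\le t,\ 0<y\le a(t-r)\},\qquad X_t=L(A_t).
\]
A point $(r,y)$ lies in $A_t$ during an interval of times that starts at $r$. Its length $\ell$ is the \textit{lifetime} of the point. In the coordinates $(r,\ell)$, Lebesgue measure becomes $\dd r\,\mu(\dd\ell)$, where $\mu$ is the measure on $(0,\infty)$ with $\mu((s,\infty))=a(s)$. The variogram and the spectral density of $X$ are
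\[
V(t)=\tfrac12\E(X_t-X_0)^2=\int_0^ta(s)\dd s,\qquad
f(\omega)=\int\frac{2(1-\cos\omega\ell)}{\omega^2}\mu(\dd\ell),
\]
with the normalisation $\Gamma(t)=\frac1{2\pi}\int e^{\mathbf i\omega t}f(\omega)\dd\omega$. We write $t_y=\Leb\{a>y\}$ for $y>0$.

For $\alpha\ge1$ and $K>0$ define
\[
\cA_\alpha(K)=\{a\in\cA:\ a(0)\le K,\ \Gamma(t)\le K(1+t)^{1-\alpha}\text{ for all }t\ge0\}.
\]
The class $\cA_1(K)$ places no restriction on the memory. For $p>1$, let $\mathfrak G_p$ consist of the functions
\begin{equation}\label{Gp}
g(x)=\int_0^\infty(x-y)_+\,g''(y)\dd y,\qquad x\ge0,
\end{equation}
for which $y^{2-p}g''(y)$ is bounded on bounded sets. This class contains $x^p$ and shrinks as $p$ increases. We write $\Lambda(g)=\Lambda_0(g)$, or $\Lambda(g;a)$ when the trawl function varies.

The data are $(X_{k\Delta})_{k=0}^n$, with $\Delta=\Delta_n\to0$ and $T=n\Delta\to\infty$. Their law is denoted by $\PP_a$. We say that $r_n$ is a \textit{lower bound} for an estimation problem over a class if, for some $c>0$,
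\[
\liminf_{n}\ \inf_{\text{estimators}}\ \sup_{a}\ \PP_a(\text{error}\ge cr_n)>0 .
\]
The estimators in the infimum may use the law of the seed.

\section{Estimating the trawl function and its functionals}\label{sec:results}

Put $\bar T=[n/2]\Delta$ and
\[
\hat V(l\Delta)=\frac1{2(n+1-l)}\sum_{k=0}^{n-l}\big(X_{(k+l)\Delta}-X_{k\Delta}\big)^2,\qquad 0\le l\le[n/2].
\]
Extend $\hat V$ linearly between grid points and as a constant beyond $\bar T$. Let $\tilde V$ be its least concave majorant on $[0,\infty)$. Our estimators are
\[
\tilde a=\text{the right derivative of }\tilde V,\qquad
\tilde\Lambda_t^n(g)=\int_t^\infty g(\tilde a(s))\dd s,\qquad \tilde\Lambda^n(g)=\tilde\Lambda^n_0(g).
\]

\subsection{The trawl function as a whole}

\begin{theorem}\label{th:L2}
Let $\alpha\ge1$. For every seed, uniformly over $\cA_\alpha(K)$,
\[
\|\tilde a-a\|_{L^2(0,\infty)}=\OP\Big(\Delta^{1/2}+T^{-\frac{2\alpha+1}{4\alpha+4}}\Big).
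\]
For the Gaussian seed this rate is a lower bound over $\cA_\alpha(K)$.
\end{theorem}

For $\alpha=1$ the exponent is $3/8$. It lies strictly between the exponent $1/3$ of monotone regression and the exponent $1/2$ that is available at a fixed lag.

\subsection{Limit theorems for $\tilde\Lambda^n(g)$}

Let $G$ be a continuous centred Gaussian process with covariance
\begin{equation}\label{covG}
\frac1\pi\int_\R(1-\cos\omega s)(1-\cos\omega t)f(\omega)^2\dd\omega+\Kf\int(s\wedge\ell)(t\wedge\ell)\mu(\dd\ell).
\end{equation}
Put $\Pi(\omega)=\int_0^\infty g''(y)(1-\cos\omega t_y)\dd y$ and $H(\ell)=\int_0^\ell g'(a(s))\dd s$, and let
\[
\sigma^2=\frac1\pi\int_\R\Pi(\omega)^2f(\omega)^2\dd\omega+\Kf\int H(\ell)^2\mu(\dd\ell).
\]

\begin{theorem}\label{th:CLT}
Let $p>1$, $g\in\mathfrak G_p$ and $n\Delta^3\to0$. If $a\in\cA$ satisfies \eqref{C}, then $\sigma^2<\infty$ and
\[
\sqrt T\big(\tilde\Lambda^n(g)-\Lambda(g)\big)\overset d\to N(0,\sigma^2).
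\]
If $a$ is also strictly decreasing, then for every $t_0>0$, weakly in $C([0,t_0])$,
\[
\sqrt T\big(\tilde\Lambda^n_t(g)-\Lambda_t(g)\big)\Longrightarrow\int_0^\infty g''(y)\big[G(t_y)-G(t\wedge t_y)\big]\dd y ,
\]
where the integral converges at $y=0$ in mean square.
\end{theorem}

Since $sa(s)\le\Gamma(0)$, condition \eqref{C} holds for every $a\in\cA$ when $p\ge3/2$. Confidence intervals can be obtained without estimating $\sigma^2$, by the device of \cite{IM}.

\begin{corollary}\label{cor:t}
In the setting of Theorem \ref{th:CLT}, suppose that $\sigma>0$ and fix an integer $q\ge2$. Compute the estimator on each of $q$ consecutive stretches of $[n/q]$ increments, and let $s_n^2$ be the sample variance of the $q$ values. Then $\sqrt q\,(\tilde\Lambda^n(g)-\Lambda(g))/s_n$ converges in law to Student's distribution with $q-1$ degrees of freedom.
\end{corollary}

\subsection{Sharpness, efficiency and minimax rates}

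The local statements for the Gaussian seed require some freedom to perturb $a$.

\begin{assumption}\label{as:pos}
For every $R>0$ there is $c>0$ such that $a(s)-a(t)\ge c(t-s)$ for $0\le s<t\le R$.
\end{assumption}

\begin{theorem}\label{th:sharp}
\leavevmode
\begin{enumerate}
\item Let $g(x)=x^p$ with $1<p<3/2$. For every seed and every sequence of estimators $\hat\Lambda_n$, there is $a\in\cA$ under which $\sqrt T(\hat\Lambda_n-\Lambda(g))$ is not tight.
\item Let $g(x)=x^p$ with $p>1$, and let $a$ violate \eqref{C}. Suppose that the seed is compound Poisson, or that it is Gaussian and Assumption \ref{as:pos} holds. Then there are $a_n\in\cA$ with $a_n/a\to1$ uniformly and
\[
\|\PP_{a_n}-\PP_a\|_{\mathrm{TV}}\to0,\qquad \sqrt T\,|\Lambda(g;a_n)-\Lambda(g;a)|\to\infty .
\]
\item Let the seed be Gaussian, and let Assumption \ref{as:pos} and the hypotheses of Theorem \ref{th:CLT} hold. For even $\varphi\in C_c^\infty(\R)$ and $u\in\R$ put $a_{n,u}=a-uT^{-1/2}\varphi'$. For all estimators $\hat\Lambda_n$ and every even $w:\R\to[0,1]$ that is non-decreasing on $[0,\infty)$,
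\[
\sup_\varphi\lim_{c\to\infty}\liminf_n\sup_{|u|\le c}\E_{a_{n,u}}w\big(\sqrt T(\hat\Lambda_n-\Lambda(g;a_{n,u}))\big)\ge\E w\big(N(0,\sigma^2)\big).
\]
Moreover, $\sqrt T(\tilde\Lambda^n(g)-\Lambda(g;a_{n,u}))\overset d\to N(0,\sigma^2)$ under $\PP_{a_{n,u}}$, for each $\varphi$ and $u$.
\end{enumerate}
\end{theorem}

To state the minimax rates, put
\[
r_n^{G}=\Delta+\begin{cases}T^{1-\alpha p}&\text{if }\alpha p<3/2,\\ \sqrt{(\log T)/T}&\text{if }\alpha p=3/2\text{ and }\alpha>1,\\ T^{-1/2}&\text{otherwise,}\end{cases}
\]
\[
r_n^{J}=\Delta+\begin{cases}T^{1/\alpha-p}&\text{if }\alpha(2p-1)<2,\\ \sqrt{(\log T)/T}&\text{if }\alpha(2p-1)=2\text{ and }\alpha>1,\\ T^{-1/2}&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{th:rates}
Let $p>1$, $\alpha\ge1$ and $g\in\mathfrak G_p$. Uniformly over $\cA_\alpha(K)$, the error $\tilde\Lambda^n(g)-\Lambda(g)$ is $\OP(r_n^G)$ for the Gaussian seed and $\OP(r_n^J)$ for every seed. For $g(x)=x^p$, the rate $r_n^G$ is a lower bound over $\cA_\alpha(K)$ for the Gaussian seed, and $r_n^J$ is a lower bound for every compound Poisson seed.
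\end{theorem}

\begin{remark}
\leavevmode
\begin{enumerate}
\item The slow rates have different causes. The term $T^{1-\alpha p}$ is the contribution to $\int a^p$ of the lags beyond $T$. The larger term $T^{1/\alpha-p}$ arises because a sample of span $T$ contains only a bounded number of jumps with lifetime above $T^{1/\alpha}$.
\item The term $\Delta$ is a lower bound for every seed. Hence the condition $n\Delta^3\to0$ cannot be relaxed beyond $n\Delta^3=\mathrm O(1)$ if the rate $\sqrt T$ is to hold uniformly.
\item Efficiency is claimed only for the Gaussian seed. The rates of Theorems \ref{th:L2} and \ref{th:rates} are optimal for the seeds named there, and hence when the seed is unknown. We do not claim that they are optimal for every individual seed, and we do not treat $p\le1$.
\end{enumerate}
\end{remark}

\section{Proofs}\label{sec:proofs}

We first bound the increments of the sample variogram and decompose the error of $\tilde\Lambda^n(g)$. The upper bounds and limit theorems come next, and the lower bounds last.

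We may assume that $\Delta\le1$ and $T\ge8$. Constants implied by $\lesssim$ may depend on $K$, $\Kf$, $g$ and fixed parameters such as exponents. They do not depend on $n$, or on $a$ within the class considered. We use Kolmogorov's inequality in the following form. If $Z$ is continuous, $\|Z(t)-Z(s)\|_r\le A(|t-s|/d)^{h}$ on an interval of length $d$, and $0<\gamma<h-1/r$, then
\begin{equation}\label{Kolm}
\Big\|\sup_{s\ne t}\frac{|Z(t)-Z(s)|}{(|t-s|/d)^\gamma}\Big\|_r\le C_{r,h,\gamma}A .
\end{equation}

\subsection{Preliminary estimates and decompositions}

Write $Y_k=X_{k\Delta}-\E X_0$ and $\Gamma_k=\Gamma(k\Delta)$. For a finite interval $z$ of integers, let $P_z$ be the set of points that lie in $A_{k\Delta}$ exactly for $k\in z$. Put $\xi_z=L(P_z)-\E L(P_z)$, $w_z=\Leb(P_z)$ and $\ell_z=\Delta\#z$. The $\xi_z$ are independent, $Y_k=\sum_{z\ni k}\xi_z$, and
\[
w_z=w_j:=\Gamma_{j-1}-2\Gamma_j+\Gamma_{j+1}\qquad\text{if }\#z=j .
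\]
Let $\mu_\Delta$ have mass $w_j/\Delta$ at $j\Delta$. Then $a_\Delta(s):=\mu_\Delta((s,\infty))$ is the average of $a$ over the grid cell containing $s$. Since $a(s)\le2\Gamma(s/2)/s$, on $\cA_\alpha(K)$ we have
\begin{equation}\label{tails}
a(s)+\mu_\Delta([s,\infty))\lesssim(1+s)^{-\alpha},\qquad\int_{[s,\infty)}\ell\,\mu_\Delta(\dd\ell)\lesssim(1+s)^{1-\alpha}.
\end{equation}
Set $\bar a=a_\Delta\one_{[0,\bar T)}$. Then $\E\hat V(t)=\int_0^t\bar a$ for all $t\ge0$, and we write $Z=\hat V-\E\hat V$.

For a grid point $t=l\Delta\le\bar T$ we have $\hat V(t)=Q(t)/(T+\Delta-t)$, where
\[
Q(t)=\frac\Delta2\sum_{k=0}^{n-l}(Y_{k+l}-Y_k)^2=\sum_{z,z'}q_l(z,z')\xi_z\xi_{z'}
\]
and
\[
q_l(z,z')=\frac\Delta2\sum_{k=0}^{n-l}\big(\one_z(k+l)-\one_z(k)\big)\big(\one_{z'}(k+l)-\one_{z'}(k)\big).
\]
Call $z$ \textit{visible} if it has an endpoint in $\{0,\ldots,n\}$. The kernel $q_l$ vanishes unless both arguments are visible. There are at most $2(n+1)$ visible intervals of each length, so for $h\ge0$
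\begin{equation}\label{visible}
\sum_{z\text{ visible}}w_zh(\ell_z)\le4T\int h\,\dd\mu_\Delta .
\end{equation}
We give kernels the inner product $\langle\kappa,\kappa'\rangle=\sum w_zw_{z'}\kappa(z,z')\kappa'(z,z')$, and we put $\|\kappa(z,\cdot)\|^2=\sum_{z'}w_{z'}\kappa(z,z')^2$. For symmetric kernels,
\begin{equation}\label{covQ}
\Cov\Big(\sum\kappa\,\xi_z\xi_{z'},\sum\kappa'\xi_z\xi_{z'}\Big)=2\langle\kappa,\kappa'\rangle+\Kf\sum_zw_z\kappa(z,z)\kappa'(z,z).
\end{equation}

\begin{lemma}\label{lem:inc}
Let $1\le\beta<3/2$, $\beta\le\alpha<2$ and $a\in\cA_\alpha(K)$. Put $\lambda=T^{1/\alpha}$ and $\rho=\rho_1+\rho_2$, where
\[
\rho_1(u)=T^{-1/2}u^{3/2-\beta},\qquad\rho_2(u)=\one_{\nu\ne0}\,T^{-1/2}(u\wedge\lambda)^{1-\alpha/2}.
\]
\begin{enumerate}
\item $\|Z(t)-Z(s)\|_2\lesssim T^{-1/2}|t-s|$.
\item For each $M\ge1$ there is a process $Z^\circ$ with $\PP(Z^\circ\not\equiv Z)\lesssim M^{-2}$ such that, for all $r\ge2$ and $s,t\ge0$,
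\[
\|Z^\circ(t)-Z^\circ(s)\|_r\le C_{r,M}\,\rho(|t-s|).
\]
Like $Z$, it vanishes at $0$, is linear on grid cells, and is constant beyond $\bar T$.
\item If $\Gamma(t)=\mathrm o(t^{1-\alpha})$, then for $s,t\le T$ the constant $C_{r,M}$ can be replaced by $\eta(|t-s|)$. Here $\eta$ is bounded, does not depend on $n$, and tends to $0$ at infinity.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s=i\Delta<t=l\Delta\le\bar T$. Put $m=l-i$, $u=m\Delta$, $v_z=u\wedge\ell_z$ and $\kappa=q_l-q_i$.

\textbf{Step 1: The kernel.} We claim that
\begin{equation}\label{kernel}
\|\kappa\|^2\lesssim T\min\Big\{u^2,\ \Delta\sum_{j=0}^{m-1}\Gamma_j^2\Big\},\qquad\|\kappa(z,\cdot)\|^2\lesssim v_z^{3-\beta},\qquad|\kappa(z,z')|\lesssim v_z .
\end{equation}
Expanding the squares shows that $(Q(t)-Q(s))/\Delta$ equals
\begin{equation}\label{four}
-\sum_{k=0}^{n-l}Y_k(Y_{k+l}-Y_{k+i})+\sum_{k=n-l+1}^{n-i}\Big(Y_kY_{k+i}-\tfrac12Y_k^2\Big)-\tfrac12\sum_{k=i}^{l-1}Y_k^2 .
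\end{equation}
Thus $\kappa/\Delta$ is the symmetrisation of the sum of the kernels of these four bilinear forms. The first kernel has squared norm $\sum_{k,k'}\Gamma_{k-k'}c_{k-k'}$, where
\[
c_j=2\Gamma_j-\Gamma_{j+m}-\Gamma_{j-m}
\]
is the autocovariance of $Y_{k+m}-Y_k$. Convexity of $\Gamma$ gives $c_j\le0$ for $|j|\ge m$, so these lags can be dropped. For $|j|<m$ we use $c_j\le2\Gamma_j$ and $c_j\le c_0\le2Ku$. The other three kernels have squared norm at most $m\sum_{|j|<m}\Gamma_j^2$. This proves the first bound.

Now replace one factor of a form in \eqref{four} by $\one_z$. The result is a linear form $\sum_kb_kY_k$ with $|b_k|\le1$ and at most $N=2(m\wedge\#z)$ non-zero coefficients. Indeed, an interval $I$ and its translate by $m$ differ in at most $2(m\wedge\#I)$ points. The variance of $\Delta\sum b_kY_k$ is therefore at most $2N\Delta^2\sum_{j<N}\Gamma_j\lesssim v_z^{3-\beta}$, and $\Delta\sum|b_k|\le2v_z$. This proves \eqref{kernel}. Note also that $\Delta\sum_{j<m}\Gamma_j^2\lesssim u^{3-2\beta}$, so that $\|\kappa\|\lesssim T\rho_1(u)$.

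\textbf{Step 2: From $Q$ to $Z$.} With $\bar Q=Q-\E Q$ and $T'=T+\Delta$,
\begin{equation}\label{norm}
Z(t)-Z(s)=\frac{\bar Q(t)-\bar Q(s)}{T'-t}+\frac{u\,\bar Q(s)}{(T'-t)(T'-s)} .
\end{equation}
Let $\varrho$ be concave and increasing with $\varrho(0)=0$. A bound $T\varrho(u)$ on the increments of $\bar Q$ then gives a bound $C\varrho(u)$ on those of $Z$, because $u\varrho(T)/T\le\varrho(u)$. By linear interpolation it extends to all $s,t\ge0$.

By \eqref{visible}, \eqref{covQ} and \eqref{kernel}, $\Var(Q(t)-Q(s))\lesssim Tu^2$, which gives part 1. If $\nu=0$, take $Z^\circ=Z$. All moments of a centred Gaussian quadratic form are comparable, so part 2 follows from $\|\kappa\|\lesssim T\rho_1(u)$. In Steps 3 and 4 we assume that $\nu\neq0$.

\textbf{Step 3: Truncation.} Put
\[
B(\ell)=M\min\big\{(T(1+\ell)^{-\alpha})^{1/4},\ (T(1+\ell)^{-\alpha})^{1/2}\big\},\qquad B_z=B(\ell_z).
\]
Remove from $L$ on $P_z$ all jumps of modulus larger than $B_z$, and centre again. This gives variables $\xi^\circ_z$, and from them $Y^\circ$, $Q^\circ$ and $\hat V^\circ$. Let $Z^\circ=\hat V^\circ-\E\hat V$.

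The centring constants depend only on $\#z$, so they cancel in $Y_{k+1}-Y_k$. Hence $Z^\circ\equiv Z$ unless a jump is removed from a visible $P_z$. By \eqref{visible} and \eqref{tails}, this has probability at most
\[
4T\int\mu_\Delta\{\ell:B(\ell)<|x|\}\,\nu(\dd x)\lesssim\int\big((x/M)^2\vee(x/M)^4\big)\nu(\dd x)\lesssim M^{-2}.
\]

Let $v=u\wedge\lambda$, so that $v^\alpha\le T$. From \eqref{tails},
\begin{equation}\label{three}
\begin{gathered}
\int(v\wedge\ell)^2\dd\mu_\Delta\lesssim v^{2-\alpha},\qquad\int(v\wedge\ell)(1+\ell)^{\alpha/2}\dd\mu_\Delta\lesssim v^{1-\alpha/2},\\
\int_{\ell>\lambda}(u\wedge\ell)\dd\mu_\Delta\lesssim v/T .
\end{gathered}
\end{equation}
The variance removed per unit area at lifetime $\ell$ is
\[
\varepsilon(\ell)=\int_{|x|>B(\ell)}x^2\nu(\dd x)\lesssim1\wedge T^{-1/2}(1+\ell)^{\alpha/2}.
\]
Since $\E\hat V(t)-\E\hat V^\circ(t)=\int(t\wedge\ell)\varepsilon(\ell)\dd\mu_\Delta$, the last two bounds in \eqref{three} give
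\begin{equation}\label{bias}
|\E Z^\circ(t)-\E Z^\circ(s)|\lesssim T^{-1/2}v^{1-\alpha/2}+v/T\lesssim\rho_2(u).
\end{equation}

\textbf{Step 4: Moments.} From now on constants may depend on $M$ and $r$, and we take $r\ge4$ even. The $j$th cumulant of $\xi_z^\circ$ is at most $w_zB_z^{j-2}$ in modulus. For $j\ge4$ it is also at most $w_z\Kf B_z^{j-4}$. Moreover $w_z\lesssim1\wedge B_z^2$ by \eqref{tails}. Expressing moments through cumulants, we get, for even $k\ge4$,
\begin{equation}\label{ximom}
\E(\xi_z^\circ)^k\lesssim w_z(1\wedge B_z^2)B_z^{k-4}\le w_zB_z^{k-2}.
\end{equation}
Considering $\ell_z\le\lambda$ and $\ell_z>\lambda$ separately for the second bound, we also have
\begin{equation}\label{sups}
B_zv_z^{(3-\beta)/2}\lesssim T\rho_1(u),\qquad B_z^2v_z\lesssim T\rho_2(u).
\end{equation}

For the off-diagonal part of $Q^\circ(t)-Q^\circ(s)$ we decouple \cite[Theorem 3.1.1]{dlPG}, replacing $\xi^\circ_{z'}$ by an independent copy. We then apply Rosenthal's inequality in each variable, in its Hilbert space form (compare \cite{GLZ}). This gives
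\begin{multline*}
\E\Big|\sum_{z\ne z'}\kappa(z,z')\xi^\circ_z\xi^\circ_{z'}\Big|^r\lesssim\|\kappa\|^r+\sum_z\E(\xi^\circ_z)^r\,\|\kappa(z,\cdot)\|^r\\
+\sum_{z,z'}\E(\xi_z^\circ)^r\,\E(\xi_{z'}^\circ)^r\,|\kappa(z,z')|^r .
\end{multline*}
By \eqref{ximom}, the $r$th root of the right side is at most a constant times
\[
\|\kappa\|+\sup_zB_z\|\kappa(z,\cdot)\|+\sup_{z,z'}B_zB_{z'}|\kappa(z,z')| .
\]
By symmetry $|\kappa(z,z')|\lesssim(v_zv_{z'})^{1/2}$. So this is $\lesssim T\rho(u)$, by \eqref{kernel} and \eqref{sups}.

For the centred diagonal part, Rosenthal's inequality and \eqref{ximom} bound the $L^r$ norm by a constant times $\Theta+\sup_zB_z^2v_z$, where
\[
\Theta^2=\sum_{z\text{ visible}}w_z(1\wedge B_z^2)v_z^2 .
\]
For $\ell_z>\lambda$ we have $B_z^2v_z\lesssim v$. Hence \eqref{visible} and \eqref{three} give $\Theta^2\lesssim T(v^{2-\alpha}+v^2/T)\lesssim(T\rho_2(u))^2$. Together with Step 2, applied to $Q^\circ$, and with \eqref{bias}, this proves part 2.

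\textbf{Step 5: Part 3.} By interpolation between $L^2$ and $L^{2r}$, it suffices to treat $r=2$. Then only $\|\kappa\|$, $\Theta$ and the bias \eqref{bias} enter. If $\Gamma(t)=\mathrm o(t^{1-\alpha})$, both bounds in \eqref{tails} hold with a factor that tends to $0$ as $s\to\infty$. Hence $\Delta\sum_{j<m}\Gamma_j^2=\mathrm o(u^{3-2\beta})$, and the three bounds in \eqref{three} gain a factor that tends to $0$ as $u\to\infty$. This is uniform in $T\ge u$, because $\lambda\ge v\ge u^{1/\alpha}$. The last term of \eqref{norm} is then $\mathrm o(\rho(T))u/T=\mathrm o(\rho(u))$.
\end{proof}

\begin{lemma}\label{lem:zero}
Uniformly over $\cA_1(K)$, $\tilde a(0)=\OP(1)$.
\end{lemma}

\begin{proof}
We have $\tilde a(0)=\max_t\hat V(t)/t\lesssim\max_tQ(t)/(Tt)$, where $t$ runs over the grid points in $(0,\bar T]$. By Minkowski's inequality, $Q^{1/2}$ is subadditive. Writing $t/\Delta$ in binary, we see that it suffices to bound the maximum over $t=l\Delta$ with $l$ a power of two.

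The diagonal part of $Q(t)$ is at most $t\sum_{z\text{ visible}}\xi_z^2$, and the last sum has mean at most $4KT$. The off-diagonal part has variance at most $2\|q_l\|^2\lesssim T\Delta\sum_jc_j^2$, where
\[
c_j=2\Gamma_j-\Gamma_{j+l}-\Gamma_{j-l}=\int_{j\Delta}^{j\Delta+t}\big[\Gamma'(x-t)-\Gamma'(x)\big]\dd x .
\]
On $\R$, the function $\Gamma'$ is bounded by $K$ and has total variation at most $4K$. Hence $|c_j|\le2Kt$ and $\Delta\sum_j|c_j|\le4Kt^2$. After division by $Tt$, the off-diagonal part therefore has $L^2$ norm $\lesssim(t/T)^{1/2}$. The sum of these norms over dyadic $t\le T$ is bounded.
\end{proof}

We now decompose the error of $\tilde\Lambda^n(g)$ level by level. For $y>0$ put $\bar t_y=\Leb\{\bar a>y\}$ and $\tilde t_y=\Leb\{\tilde a>y\}$. Then
\[
\int_0^\infty(\tilde a-y)_+=\max_{t\ge0}\big[\hat V(t)-yt\big]=\hat V(\tilde t_y)-y\tilde t_y ,
\]
and the same holds for $\bar a$, $\E\hat V$ and $\bar t_y$. The difference of the two maxima is $Z(\bar t_y)+R(y)$, where
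\begin{equation}\label{R}
R(y)=Z(\tilde t_y)-Z(\bar t_y)-D(y)\ge0,\qquad D(y)=\int_{\bar t_y\wedge\tilde t_y}^{\bar t_y\vee\tilde t_y}|\bar a(s)-y|\dd s .
\end{equation}
By \eqref{Gp} it follows that
\begin{equation}\label{dec}
\tilde\Lambda^n(g)-\Lambda(g)=\mathcal L_n+\mathcal R_n+\mathcal B_n,
\end{equation}
where
\[
\mathcal L_n=\int_0^\infty g''(y)Z(\bar t_y)\dd y,\quad\mathcal R_n=\int_0^\infty g''(y)R(y)\dd y,\quad\mathcal B_n=\int_0^\infty\big[g(\bar a)-g(a)\big].
\]
Since $\int|a_\Delta-a|\le K\Delta$ and $g$ is Lipschitz on $[0,K]$,
\begin{equation}\label{Bn}
|\mathcal B_n|\lesssim\Delta+a(\bar T)^{p-1}\Gamma(\bar T).
\end{equation}

\begin{lemma}\label{lem:rem}
Let $1<p\le3/2$, $1\le\beta\le3/(2p)$, $\beta\le\alpha\le2/(2p-1)$ and $g\in\mathfrak G_p$. Uniformly over $\cA_\alpha(K)$,
\[
\mathcal R_n=\OP\big(T^{1-\beta p}+\one_{\nu\ne0}T^{1/\alpha-p}\big).
\]
For fixed $a$ with $\Gamma(t)=\mathrm o(t^{1-\alpha})$, the same holds with $\oP$ in place of $\OP$.
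\end{lemma}

\begin{proof}
Fix $\gamma>0$ with $3\gamma<\min\{3/2-\beta,\ 1-\alpha/2,\ 1-1/p\}$, and let $\epsilon=\gamma/2$. By Lemmas \ref{lem:inc} and \ref{lem:zero} we may work on the event where $Z\equiv Z^\circ$ and $\tilde a(0)\le y^*$, for a constant $y^*\ge K$. On this event $R(y)=0$ for $y\ge y^*$.

Let $\mathcal D=\{1,2,4,\ldots\}\cap[1,T]$, and for $d\in\mathcal D$ put
\[
S_d=\sup_{0\le s<t\le d}\frac{|Z^\circ(t)-Z^\circ(s)|}{((t-s)/d)^\gamma}.
\]
Let $E_d$ be the set of $y\in(0,y^*)$ for which $d$ is the least element of $\mathcal D$ with $d\ge\bar t_y\vee\tilde t_y$. These sets partition $(0,y^*)$. By \eqref{R}, for $y\in E_d$,
\begin{equation}\label{RD}
R(y)\le S_d\big(|\tilde t_y-\bar t_y|/d\big)^\gamma,\qquad D(y)\le S_d .
\end{equation}

\textbf{Step 1: A pathwise bound.} Suppose that $d\ge2$, $y\in E_d$ and $y>2\bar a(d/4)$. Then $\bar t_y\le d/4$ and $\tilde t_y>d/2$, so $S_d\ge D(y)\ge yd/8$. Hence $E_d\subset(0,y_d]$, where
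\[
y_1=y^*,\qquad y_d=2\bar a(d/4)+8S_d/d\quad(d\ge2).
\]
For $\delta>0$, the second bound in \eqref{RD} gives
\[
|\tilde t_y-\bar t_y|\le S_d/\delta+\Leb\{s\le d:|\bar a(s)-y|\le\delta\}.
\]
Integrating over $y$ and optimising in $\delta$, we get
\[
\int_{E_d}|\tilde t_y-\bar t_y|\dd y\le\inf_{\delta>0}\big(S_dy_d/\delta+2\delta d\big)\le3(S_dy_dd)^{1/2}.
\]
Since $\gamma<p-1$, the first bound in \eqref{RD} and H\"older's inequality yield
\[
\int_{E_d}y^{p-2}R(y)\dd y\lesssim S_d\,y_d^{p-1-\gamma}(S_dy_d/d)^{\gamma/2}.
\]
We have $y_d\lesssim d^{-\alpha}+S_d/d$, and therefore
\begin{equation}\label{pathwise}
|\mathcal R_n|\lesssim\sum_{d\in\mathcal D}d\Big[d^{-\alpha(p-1-\epsilon)}(S_d/d)^{1+\epsilon}+(S_d/d)^p\Big].
\end{equation}

\textbf{Step 2: Summation.} Put $\rho^*(u)=\rho_1(u)+\rho_2(u)(1\vee u/\lambda)^{3\gamma}$. Then $\rho\le\rho^*$, and $\rho^*(u)/u^{3\gamma}$ is non-decreasing. Lemma \ref{lem:inc} and \eqref{Kolm}, with $h=2\gamma$ and $r>1/\gamma$, give $\|S_d\|_2\lesssim\rho^*(d)$.

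As $1+\epsilon\le p\le2$, the mean of the right side of \eqref{pathwise} is bounded, up to a constant, by its value at $S_d=\rho^*(d)$. We treat the two terms of $\rho^*$ separately. For the first, $\rho_1(d)/d=d^{-\beta}(d/T)^{1/2}\le d^{-\beta}$, so the $d$th summand is at most a constant times
\[
T^{1-\beta p}(d/T)^{3/2-\beta p+\epsilon/2}.
\]
The second term, divided by $d$, equals $d^{-\alpha}(d/\lambda)^{\alpha/2}\le d^{-\alpha}$ for $d\le\lambda$. It equals $\lambda^{-\alpha}(\lambda/d)^{1-3\gamma}\ge d^{-\alpha}$ for $d>\lambda$. The corresponding summands are at most a constant times
\[
\lambda^{1-\alpha p}(d/\lambda)^{1-\alpha(p-1/2)+\alpha\epsilon/2}\quad(d\le\lambda),\qquad\lambda^{1-\alpha p}(\lambda/d)^{p(1-3\gamma)-1}\quad(d>\lambda).
\]
The exponents of $d/T$, $d/\lambda$ and $\lambda/d$ are all positive, and $\lambda^{1-\alpha p}=T^{1/\alpha-p}$. Summing the geometric series proves the first claim.

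If $\Gamma(t)=\mathrm o(t^{1-\alpha})$, part 3 of Lemma \ref{lem:inc} gives
\[
\|S_d\|_2\lesssim\rho^*(d)\sup_{u\le d}(u/d)^\gamma\eta(u),
\]
and the supremum tends to $0$ as $d\to\infty$. Any fixed number of initial summands is negligible in the series above. This proves the second claim.
\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{th:L2}}

The argument uses the min--max formula of isotonic regression, as in \cite{Zhang}. Since $\|\bar a-a\|_2^2\lesssim\Delta+1/T$, it suffices to prove that $\|\tilde a-\bar a\|_2^2=\OP(N/T)$, where $N=T^{1/(2\alpha+2)}$.

Apply Lemma \ref{lem:inc} with both exponents equal to $1$, so that $\rho(u)\lesssim(u/T)^{1/2}$. Let $\tilde a^\circ$ be the estimator computed from $\hat V^\circ=\E\hat V+Z^\circ$, and put
\[
W(s,u)=\sup_{t\ge0,\ |t-s|\ge u}\frac{|Z^\circ(t)-Z^\circ(s)|}{|t-s|}.
\]
Using \eqref{Kolm} on dyadic ranges of $|t-s|$, we get $\|W(s,u)\|_4\lesssim(Tu)^{-1/2}$. The concave majorant touches $\hat V^\circ$ at the ends of its linear pieces. Hence, for $t\le s<t'$,
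\begin{equation}\label{minmax}
\inf_{x\le s}\frac{\hat V^\circ(t')-\hat V^\circ(x)}{t'-x}\le\tilde a^\circ(s)\le\sup_{x>s}\frac{\hat V^\circ(x)-\hat V^\circ(t)}{x-t}.
\end{equation}
In particular, for $0<u\le s$,
\begin{equation}\label{sandwich}
\bar a(s+u)-W(s+u,u)\le\tilde a^\circ(s)\le\bar a(s-u)+W(s-u,u).
\end{equation}

\textbf{Lags below $N$.} For $s$ off the grid, take $t=s$ and let $t'\downarrow s$ in \eqref{minmax}. This gives
\[
|\tilde a^\circ(s)-\bar a(s)|\le\sup_{x\ne s}\frac{|Z^\circ(x)-Z^\circ(s)|}{|x-s|}.
\]
On $\{Z\equiv Z^\circ\}$ and for $s\le N$, the right side is at most $W(s,1)$ plus twice the Hardy--Littlewood maximal function of $Z'\one_{[0,N+1]}$. By part 1 of Lemma \ref{lem:inc}, $\E Z'(s)^2\lesssim1/T$. The $L^2$ maximal inequality now gives $\int_0^N(\tilde a-\bar a)^2=\OP(N/T)$.

\textbf{Lags above $N$.} For $d\ge N$ and $x>0$ let
\[
m(d,x)=\E\,\Leb\{s\ge d:|\tilde a^\circ(s)-\bar a(s)|>2x\}.
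\]
Split $[d,\infty)$ into the intervals on which $[\bar a/x]$ is constant. There are at most $1+\bar a(d)/x$ of them. If $s$ is at distance $2u$ from the ends of its interval, \eqref{sandwich} and Markov's inequality give
\[
\PP\big(|\tilde a^\circ(s)-\bar a(s)|>2x\big)\lesssim1\wedge(Tux^2)^{-2}.
\]
Integrating over $s$, we find that
\begin{equation}\label{mdx}
m(d,x)\lesssim\frac{1+d^{-\alpha}/x}{Tx^2}.
\end{equation}
We must bound $\E\int_N^\infty(\tilde a^\circ-\bar a)^2=8\int_0^\infty x\,m(N,x)\dd x$. Choose $C_0\ge1$ so that $x_0=C_0N^{-\alpha}\ge\bar a(N/2)$, and note that $N^{-\alpha}=NT^{-1/2}$. There are three ranges of $x$.
\begin{itemize}
\item For $x>x_0$, taking $u=s/2$ in \eqref{sandwich} gives $m(N,x)\lesssim T^{-2}x^{-4}$. This range contributes $\mathrm O(1/T)$.
\item For $T^{-1/2}\le x\le x_0$, \eqref{mdx} gives $m(N,x)\lesssim x_0/(Tx^3)$. This range contributes $\mathrm O(x_0T^{-1/2})=\mathrm O(N/T)$.
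\item For $x<T^{-1/2}$, let $d=(Tx^3)^{-1/(1+\alpha)}\ge N$. We have $m(N,x)\le d+m(d,x)$ and $m(N,x)\le T$. Thus $m(N,x)\lesssim d+T\wedge(Tx^2)^{-1}$. Since $3/(1+\alpha)<2$, this range contributes $\mathrm O(N/T+(\log T)/T)=\mathrm O(N/T)$.
\end{itemize}
This proves the upper bound. \qed

\subsection{Proof of Theorem \ref{th:CLT}, Corollary \ref{cor:t} and the upper bounds in Theorem \ref{th:rates}}

Since $\mathfrak G_p\subset\mathfrak G_{3/2}$ for $p>3/2$, we may assume that $p\le3/2$.

\begin{proof}[Proof of Theorem \ref{th:CLT}]
\textbf{Step 1: The remainders.} Put $\beta=3/(2p)$. Put $\alpha=\beta$ if $\nu=0$, and $\alpha=2/(2p-1)$ otherwise. Then $\Gamma(t)=\mathrm o(t^{1-\alpha})$. This is trivial when $p=3/2$, since then $\alpha=1$. When $p<3/2$, we have $\alpha>1$, and \eqref{C} and monotonicity give $a(s)=\mathrm o(s^{-\alpha})$. Lemma \ref{lem:rem} and \eqref{Bn} now show that $\mathcal R_n+\mathcal B_n=\oP(T^{-1/2})$.

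\textbf{Step 2: The linear term.} By Lemma \ref{lem:var} in the appendix and dominated convergence,
\begin{equation}\label{tailsmall}
\lim_{y_0\downarrow0}\limsup_n\,T\,\Var\Big(\int_0^{y_0}g''(y)Z(\bar t_y)\dd y\Big)=0 .
\end{equation}
For $y\ge y_0$ and large $n$ we have $|\bar t_y-t_y|\le\Delta$ and $t_y\le t_{y_0}$. So by Lemma \ref{lem:G},
\[
\sqrt T\int_{y_0}^\infty g''(y)Z(\bar t_y)\dd y\overset d\to\int_{y_0}^\infty g''(y)G(t_y)\dd y .
\]
By \eqref{covG}, the variance of the limit is given by the formula for $\sigma^2$, with $g''$ replaced by $g''\one_{[y_0,\infty)}$. Lemma \ref{lem:var} and Fatou's lemma show that these variances stay bounded as $y_0\downarrow0$, even with $|g''|$ in place of $g''$. By monotone and dominated convergence they tend to $\sigma^2<\infty$, and the Gaussian integrals converge in mean square. With \eqref{dec} and \eqref{tailsmall}, this proves the first assertion.

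\textbf{Step 3: The process.} Let $a$ be strictly decreasing, and suppose that $\sqrt T(W_n-V)$ is tight in $C([0,t_1])$. We claim that, uniformly in $t\le t_1$ and $y>0$,
\begin{equation}\label{envelope}
\max_{x\le t}\big[W_n(x)-yx\big]=W_n(t\wedge t_y)-y(t\wedge t_y)+\oP(T^{-1/2}).
\end{equation}
Indeed, $V(x)-yx$ falls short of its maximum over $[0,t]$ by the integral of $|a-y|$ between $x$ and $t\wedge t_y$. By strict monotonicity, this integral is bounded away from zero, uniformly, when these points are at least $\delta$ apart. So the maximiser in \eqref{envelope} is within $\oP(1)$ of $t\wedge t_y$, and the error is at most the corresponding modulus of continuity of $W_n-V$.

By Lemma \ref{lem:G} and $n\Delta^3\to0$, we may apply \eqref{envelope} to $W_n=\hat V$ with $t=t_1=t_0+2$. By Theorem \ref{th:L2}, with probability tending to one, $\tilde t_y\le t_1$ for all $y\ge a(t_0)$. Taking $y=a(s)$, so that $t_y=s$, we obtain uniformly in $s\le t_0$ that
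\[
\hat V(s)\le\tilde V(s)\le\max_{x\ge0}\big[\hat V(x)-yx\big]+ys=\hat V(s)+\oP(T^{-1/2}).
\]
Hence \eqref{envelope} also applies to $W_n=\tilde V$ on $[0,t_0]$. By \eqref{Gp},
\[
\int_0^tg(\tilde a)=\int_0^\infty g''(y)\max_{x\le t}\big[\tilde V(x)-yx\big]\dd y ,
\]
and by Lemma \ref{lem:zero} the integral may be restricted to a bounded range of $y$, on which $g''$ is integrable. Therefore, uniformly in $t\le t_0$,
\[
\int_0^t\big[g(\tilde a)-g(a)\big]=\int_0^\infty g''(y)Z(t\wedge t_y)\dd y+\oP(T^{-1/2}).
\]
Subtracting this from \eqref{dec} and arguing as in Step 2 completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:t}]
Steps 1 and 2 apply to each stretch. By the joint convergence in Lemma \ref{lem:G}, the $q$ errors multiplied by $\sqrt{T/q}$ converge to independent $N(0,\sigma^2)$ variables. Jointly with them, $\sqrt{T/q}\,(\tilde\Lambda^n(g)-\Lambda(g))$ converges to their average.
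\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{th:rates}]
Put $\beta=\alpha\wedge3/(2p)$. Apply Lemma \ref{lem:rem} with $\alpha$ replaced by $\beta$ if $\nu=0$, and by $\alpha\wedge2/(2p-1)$ otherwise. Together with \eqref{Bn}, this shows that $\mathcal R_n+\mathcal B_n$ has the required order. Here we use that $T^{1-\alpha p}\le T^{1/\alpha-p}$ and $3/(2p)\le2/(2p-1)$. It remains to bound $\mathcal L_n$.

In the second and third cases of the definitions of the rates, we use Lemma \ref{lem:var}. If $p=3/2$, it gives $T\Var(\mathcal L_n)\lesssim1$. Otherwise we may assume that $\alpha(p-1)<1$, by decreasing $\alpha$ within the third case if necessary. Then \eqref{tails} gives
\[
T\Var(\mathcal L_n)\lesssim\int_0^T(1+s)^{2-2\alpha p}\dd s+\Kf\int_0^T(1+s)^{1-\alpha(2p-1)}\dd s .
\]
This is $\mathrm O(\log T)$ in the second case and $\mathrm O(1)$ in the third.

In the first case we use Lemma \ref{lem:inc}. We have $\bar t_y=0$ for $y\ge K$, and $\bar t_y\lesssim y^{-1/\alpha}\wedge T\lesssim y^{-1/\beta}\wedge T$ for $y<K$. Hence the mean of $\int|g''(y)Z^\circ(\bar t_y)|\dd y$ is at most a constant times
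\[
T^{-1/2}\int_0^Ky^{p-2}\Big[(y^{-1/\beta}\wedge T)^{3/2-\beta}+\one_{\nu\ne0}(y^{-1/\alpha}\wedge\lambda)^{1-\alpha/2}\Big]\dd y .
\]
The second term contributes $\mathrm O(T^{1/\alpha-p})$. The first contributes $\mathrm O(T^{1-\alpha p})$ if $\alpha p<3/2$. If $\alpha p\ge3/2$, which can occur here only for the rate $r_n^J$, it contributes $\mathrm O(T^{-1/2}\log T)=\mathrm O(T^{1/\alpha-p})$.
\end{proof}

\subsection{Proof of Theorem \ref{th:sharp} and of the lower bounds}

We use the standard two-point and Assouad arguments \cite[Chapter 2]{Tsy}. A sum of rates is a lower bound as soon as each summand is. We write $\mathrm{KL}$ for the Kullback--Leibler divergence.

\subsubsection*{Bounds valid for every seed}

By inclusion and exclusion, $\PP_a$ depends on $a$ only through $\Gamma_0,\ldots,\Gamma_n$. Let $c$ be small. The functions $c\one_{[0,\Delta/2)}$ and $\frac c2\one_{[0,\Delta)}$ give the same law. So $\Delta^{1/2}$ is a lower bound for $a$ in $L^2$, and $\Delta$ is one for $\int a^p$. Next put
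\[
b_0=\one_{[0,2)},\qquad b_1=\one_{[0,1)}+\tfrac12\one_{[1,3)}.
\]
The functions $cT^{-\alpha}b_0(\cdot/T)$ and $cT^{-\alpha}b_1(\cdot/T)$ lie in $\cA_\alpha(K)$ and give the same law. So $T^{1-\alpha p}$ is a lower bound for $\int a^p$.

For part 1 of Theorem \ref{th:sharp}, choose sample sizes $n_k$ whose spans satisfy $T_{k+1}\ge3T_k$ and $2^{-kp}T_k^{3/2-p}\to\infty$. For $e\in\{0,1\}^{\mathbb N}$ let
\[
a_e=\sum_kh_k\,b_{e_k}(\cdot/T_k)\in\cA,\qquad h_k=2^{-k}/T_k .
\]
Switching $e_k$ does not change the law of the sample of size $n_k$. It changes $a_e$ only on $[T_k,3T_k)$, where the other summands add up to a constant $x\in[0,h_k]$. Hence it changes $\int a_e^p$ by
\[
T_k\big[(x+h_k)^p+x^p-2(x+h_k/2)^p\big]\ge2\delta_k,\qquad\delta_k:=c_p2^{-kp}T_k^{1-p},
\]
for some $c_p>0$. If the $e_k$ are independent fair coins, the probability $\PP_{a_e}(|\hat\Lambda_{n_k}-\int a_e^p|\ge\delta_k)$ therefore has mean at least $1/2$. By Fatou's lemma, its upper limit in $k$ is at least $1/2$ for some $e$. Since $\sqrt{T_k}\,\delta_k\to\infty$, part 1 follows.

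\subsubsection*{Compound Poisson seeds}

Let $g(x)=x^p$. For $R\le T$ and $\theta>0$, let $a_1$ correspond to the measure $\mu_1=(1+\theta H\one_{(0,R]})\mu$, and put $v_R=\int_{(0,R]}H^2\dd\mu$.

The sample is a function of the Poisson process of triples $(r,\ell,x)$ with $[r,r+\ell]\cap[0,T]\neq\emptyset$, which has intensity $\dd r\,\mu(\dd\ell)\nu(\dd x)$. We use $(1+x)\log(1+x)-x\le x^2$ for the first bound below, and the convexity of $g$ for the second:
\begin{equation}\label{CP}
\mathrm{KL}(\PP_{a_1},\PP_a)\le2\nu(\R)T\theta^2v_R,\qquad\Lambda(g;a_1)-\Lambda(g;a)\ge\int g'(a)(a_1-a)=\theta v_R .
\end{equation}

If \eqref{C} fails, then $\int sa^{2p-1}=\infty$, because $sa(s)$ is bounded. Consequently
\[
\int H^2\dd\mu=2p\int Ha^p\ge2p^2\int sa^{2p-1}=\infty .
\]
Take $\theta=T^{-1/2}v_R^{-3/4}$, and let $R\to\infty$ so slowly that $\theta H(R)\to0$. Then \eqref{CP} proves part 2 of Theorem \ref{th:sharp} for these seeds.

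For Theorem \ref{th:rates}, take $\theta=c'(Tv_R)^{-1/2}$ with $c'$ small. By \eqref{CP}, $(v_R/T)^{1/2}$ is a lower bound, provided that $a\in\cA_\alpha(K/2)$ and $\theta H(R)\le1$. The choice $a=ce^{-s}$, $R=1$ gives $T^{-1/2}$. If $\alpha>1$ and $\alpha(2p-1)\le2$, choose $a=c(1+s)^{-\alpha}$ and $R=T^{1/\alpha}$. Then
\[
H(R)\asymp R^{1-\alpha(p-1)},\qquad v_R\asymp\int_1^Rs^{1-\alpha(2p-1)}\dd s .
\]
Thus $\theta H(R)\lesssim c'$, and we obtain $T^{1/\alpha-p}$ or $\sqrt{(\log T)/T}$, as claimed. For $\alpha=1$, the bound $T^{1-p}$ was proved above.

\subsubsection*{The Gaussian seed}

The next lemma bounds the information by a classical argument for Christoffel functions (compare \cite{MNT}). Let $J(x)=(2\sin(x/2)/x)^4$ and $\hat\varphi(\omega)=\int e^{-\mathbf i\omega t}\varphi(t)\dd t$.

\begin{lemma}\label{lem:info}
Let $\mathbf S$ be the covariance matrix of the sample under a spectral density $f_0\ge c/(1+\omega^2)$. Let $\varphi\in C_c^\infty(\R)$ be even, and let $\mathbf D=(\varphi((j-k)\Delta))_{j,k=0}^n$. For every $\tau>0$,
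\begin{equation}\label{info}
\mathrm{tr}\big[(\mathbf S^{-1}\mathbf D)^2\big]\le\frac{T+2\tau}{2\pi}\int\frac{\hat\varphi(\omega)^2}{f_0(\omega)}\sup_x\frac{J(\tau(x-\omega))}{f_0(x)}\,\dd\omega .
\end{equation}
In particular, the trace is at most $C_cT\int(\varphi^2+\varphi''^2)$. Suppose that two centred stationary Gaussian processes have spectral densities at least $f_0$ and autocovariances that differ by $\varphi$. Then the divergence between their samples is at most a quarter of the trace.
\end{lemma}

\begin{proof}
Let $(F_j)$ be an orthonormal basis of the span of $e^{\mathbf ik\Delta\omega}$, $0\le k\le n$, in $L^2(f_0\dd\omega)$. The matrix $\mathbf S^{-1}\mathbf D$ is similar to the compression to this span of multiplication by $\hat\varphi/f_0$. By Bessel's inequality, the trace is at most $\int(\hat\varphi^2/f_0)\sum_j|F_j|^2$.

The sum $\sum_j|F_j(\omega)|^2$ is the maximum of $|F(\omega)|^2$ over unit vectors $F$ of the span. The function $x\mapsto F(x)J(\tau(x-\omega))^{1/2}$ is square integrable and has spectrum in an interval of length $T+2\tau$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
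\[
|F(\omega)|^2\le\frac{T+2\tau}{2\pi}\int|F(x)|^2J(\tau(x-\omega))\dd x .
\]
This proves \eqref{info}. For $\tau\ge1$ the supremum in \eqref{info} is at most $C_c(1+\omega^2)$, which gives the second claim.

Finally, let $\mathbf S_t$, $0\le t\le1$, be the segment joining the two covariance matrices. The divergence equals $\frac12\int_0^1(1-t)\,\mathrm{tr}[(\mathbf S_t^{-1}\mathbf D)^2]\dd t$. Since $\mathbf S_t\ge\mathbf S$, each trace is at most $\mathrm{tr}[(\mathbf S^{-1}\mathbf D)^2]$.
\end{proof}

Fix a non-zero $\chi\ge0$ in $C_c^\infty((1,2))$. Below, $c$ is small and $c'$ is small compared with $c$.

\begin{proof}[Proof of the lower bound in Theorem \ref{th:L2}]
Let $N=[T^{1/(2\alpha+2)}]$, and for $e\in\{0,1\}^N$ put
\[
a_e(s)=c\exp(-s)+cT^{-1/2}(N+1-s)_++c'T^{-1/2}\sum_{j=1}^Ne_j\,\chi'(s-j+1).
\]
The last two terms together form a trawl function, and $a_e\in\cA_\alpha(K)$ because $T^{-1/2}N\lesssim N^{-\alpha}$. All the spectral densities are at least $2c/(1+\omega^2)$. By Lemma \ref{lem:info}, vertices that differ in one coordinate have divergence $\mathrm O(c'^2)$.

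Assouad's lemma shows that any estimator of $e$ misses a fixed fraction of the coordinates on average, for some $e$. As there are only $N$ coordinates, it misses half that fraction with probability bounded away from zero. Since $\|a_e-a_{e'}\|_2^2$ is a constant times $T^{-1}\#\{j:e_j\ne e_j'\}$, the rate $(N/T)^{1/2}$ is a lower bound.
\end{proof}

\begin{proof}[Proof of the Gaussian lower bound in Theorem \ref{th:rates}]
Only the terms $T^{-1/2}$ and $\sqrt{(\log T)/T}$ remain. If $a$ is smooth and $a_1=a+\varphi'$, then $\Gamma$ is replaced by $\Gamma-\varphi$, and convexity gives
\begin{equation}\label{gap}
\int a_1^p-\int a^p\ge p\int_0^\infty a^{p-1}\varphi'=p\int_0^\infty|(a^{p-1})'|\,\varphi
\end{equation}
whenever $\varphi(0)=0$. The choice $a=ce^{-s}$, $\varphi=c'T^{-1/2}\chi(|\cdot|)$ and Lemma \ref{lem:info} give the term $T^{-1/2}$.

Now let $\alpha p=3/2$ and $\alpha>1$. Take $a=c(1+s)^{-\alpha}$ and
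\[
\varphi(t)=\theta\sum_{d\in\mathcal D}d^{3/2-\alpha}\chi(|t|/d),\qquad\theta=c'(T\log T)^{-1/2},
\]
where $\mathcal D=\{1,2,4,\ldots\}\cap[1,T]$. Then $|\varphi''|\le|a'|/2$. So $a_1\in\cA_\alpha(K)$, and both spectral densities are at least $f_0=f/2$. The right side of \eqref{gap} is of order $\theta\log T$.

Put $m(x)=x^{2-\alpha}+x^2$ and $\bar\omega=|\omega|\vee T^{-1}$. We have
\[
\frac1{f_0(x)}\lesssim m(|x|)\lesssim m(\bar\omega)\big(1+T|x-\omega|\big)^2 .
\]
Also
\[
|\hat\varphi(\omega)|\,m(\bar\omega)\lesssim\theta\,m(\bar\omega)\sum_{d\in\mathcal D}\frac{d^{5/2-\alpha}}{(1+d|\omega|)^{3}}\lesssim\theta\min\{\bar\omega^{-1/2},\bar\omega^{-1}\}.
\]
With $\tau=T$, Lemma \ref{lem:info} bounds the divergence by a constant times $T\theta^2\log T=c'^2$. Hence $\theta\log T\asymp\sqrt{(\log T)/T}$ is a lower bound.
\end{proof}

\begin{proof}[Proof of parts 2 and 3 of Theorem \ref{th:sharp} for the Gaussian seed]
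By Assumption \ref{as:pos}, $f\ge c/(1+\omega^2)$, and $a-\theta\varphi'\in\cA$ for every even $\varphi\in C_c^\infty(\R)$ and small $|\theta|$. The corresponding autocovariance is $\Gamma+\theta\varphi$. The derivative of $\Lambda(g;a-\theta\varphi')$ at $\theta=0$ is
\[
\dot\Lambda(\varphi)=\int_0^\infty g''(y)\big[\varphi(0)-\varphi(t_y)\big]\dd y=\frac1{2\pi}\int\Pi\hat\varphi .
\]

\textbf{Step 1: Local asymptotic normality.} Use Lemma \ref{lem:info} with $f_0=f$, and let $x_j$ be the eigenvalues of $\mathbf S^{-1}\mathbf D$. They are bounded by $\sup|\hat\varphi/f|<\infty$. Take $\tau=\sqrt T$ in \eqref{info}. The supremum there is $\mathrm O(1+\omega^2)$ and tends to $1/f(\omega)$ for $\omega\ne0$, since $f$ is continuous at such points. Hence
\[
I_n:=\frac1{2T}\sum_jx_j^2\quad\text{satisfies}\quad\limsup_nI_n\le I(\varphi):=\frac1{4\pi}\int(\hat\varphi/f)^2 .
\]
Under $\PP_a$, with $\theta=uT^{-1/2}$ and independent standard normal $\zeta_j$, the log-likelihood ratio is
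\[
\frac12\sum_j\Big[\frac{\theta x_j\zeta_j^2}{1+\theta x_j}-\log(1+\theta x_j)\Big]=\frac u{2\sqrt T}\sum_jx_j(\zeta_j^2-1)-\frac{u^2}2I_n+\oP(1).
\]
Add to the data an independent $N\big(u\sqrt{(I(\varphi)-I_n)_+},1\big)$ observation, which can only help. By Lindeberg's theorem, the enlarged experiment is locally asymptotically normal with information $I(\varphi)$. H\'ajek's local asymptotic minimax theorem \cite{Hajek} then gives the inequality in part 3 for this $\varphi$, with $\dot\Lambda(\varphi)^2/I(\varphi)$ in place of $\sigma^2$.

\textbf{Step 2: The least favourable direction.} We claim that, in $[0,\infty]$,
\begin{equation}\label{dual}
\sup_{\varphi\neq0}\frac{\dot\Lambda(\varphi)^2}{I(\varphi)}=\frac1\pi\int\Pi^2f^2=\sigma^2 .
\end{equation}
The inequality $\le$ is the Cauchy--Schwarz inequality. Suppose that the supremum is finite. By the Riesz representation theorem it equals $\|h\|_2^2/\pi$ for an even $h\in L^2(\R)$ that satisfies $\int\Pi\hat\varphi=\int h\hat\varphi/f$ for all even $\varphi$. The function $\Pi-h/f$ is even and tempered, and its Fourier transform annihilates all even test functions. So it vanishes, and $h=\Pi f$. This proves \eqref{dual}, and with it the inequality in part 3.

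\textbf{Step 3: Local alternatives.} By Step 1, $\PP_{a_{n,u}}$ is contiguous to $\PP_a$. The proof of Theorem \ref{th:CLT} approximates $\sqrt T(\tilde\Lambda^n(g)-\Lambda(g;a))$ in probability by
\[
\sqrt T\int_{y_0}^\infty g''(y)(\hat V-V)(t_y)\dd y ,
\]
as $n\to\infty$ and then $y_0\downarrow0$. By contiguity, this remains true under $\PP_{a_{n,u}}$. Under that law, Lemma \ref{lem:G} gives $\sqrt T(\hat V-V)\Longrightarrow G+u(\varphi(0)-\varphi)$. The limit law is thus $N(u\dot\Lambda(\varphi),\sigma^2)$, which completes part 3.

\textbf{Step 4: Part 2.} Let $g(x)=x^p$. There is an absolute constant $\delta>0$ such that, for $t>d>0$, the inequality $1-\cos\omega t\ge\delta$ holds on at least two thirds of the interval $1/d\le\omega\le2/d$. Therefore
\[
d\int_{1/d}^{2/d}\Pi(\omega)\,\omega^2f(\omega)\dd\omega\ge\frac{2\delta^2}3\,\mu((d,\infty))\int_{\{y:\,t_y>d\}}g''(y)\dd y=\frac{2\delta^2}3\,p\,a(d)^p .
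\]
By Jensen's inequality, $\int_{1/d}^{2/d}\Pi^2f^2\gtrsim d^3a(d)^{2p}$. Summing over dyadic $d$ shows that $\sigma^2=\infty$ when \eqref{C} fails.

By \eqref{dual} there are then $\varphi_j$ with $I(\varphi_j)\le1/j$ and $\dot\Lambda(\varphi_j)\ge j$. For fixed $j$, the divergence between the laws under $a-T^{-1/2}\varphi_j'$ and $a$ is $I_n/2+\mathrm o(1)$, so its upper limit is at most $1/(2j)$. Take $a_n=a-T^{-1/2}\varphi'_{j(n)}$, with $j(n)\to\infty$ sufficiently slowly.
\end{proof}

\appendix
\section{The asymptotic variance}

Let $s=i\Delta\le t=l\Delta\le\bar T$. Put $\delta_j=\Gamma_{j+i}-\Gamma_j$, so that
\[
c_j:=\Cov(Y_{k+j+i}-Y_{k+j},\,Y_{k+l}-Y_k)=\delta_{j-l}-\delta_j .
\]
For $j\ge0$, monotonicity gives $\delta_j^2\le\Gamma_j^2-\Gamma_{j+i}^2$, and the range $j\le-i$ is symmetric. For $-i<j<0$ we have $\delta_j^2\le\Gamma_j^2+\Gamma_{j+i}^2$. Hence
\begin{equation}\label{csq}
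\sum_jc_j^2\le4\sum_j\delta_j^2\le16\sum_{j=0}^{i-1}\Gamma_j^2 .
\end{equation}
Now $\langle q_i,q_l\rangle=\frac{\Delta^2}4\sum_{k,k'}c_{k-k'}^2$ and $0\le q_l(z,z)\le t\wedge\ell_z$. By \eqref{visible} and \eqref{covQ}, with an absolute constant $C$,
\begin{equation}\label{covZ}
0\le T\,\Cov(Z(s),Z(t))\le C\Delta\sum_{j=0}^{i-1}\Gamma_j^2+C\Kf\int(s\wedge\ell)(t\wedge\ell)\mu_\Delta(\dd\ell).
\end{equation}

\begin{lemma}\label{lem:var}
Let $1<p\le3/2$, $g\in\mathfrak G_p$, $a\in\cA_1(K)$ and $0<y_0\le\infty$. Put $a_+(s)=a((s-1)_+)$, $\Gamma_+(s)=\int_s^\infty a_+$ and $h=(a_+\wedge y_0)^{p-1}$. Then
\[
T\,\Var\Big(\int_0^{y_0}g''(y)Z(\bar t_y)\dd y\Big)\lesssim\int_0^T\Gamma_+^2h^2+\Kf\int_0^Ta_+(s)h(s)\int_0^sh(x)\dd x\,\dd s .
\]
The right side, with $T=y_0=\infty$, is finite under \eqref{C}. For $p=3/2$ it is bounded over $\cA_1(K)$.
\end{lemma}

\begin{proof}
Each $\bar t_y$ is a grid point, and $s<\bar t_y$ if and only if $y<\bar a(s)$. Insert \eqref{covZ} and use $|g''(y)|\lesssim y^{p-2}$ on $(0,K]$. With $\bar h=(\bar a\wedge y_0)^{p-1}$, this gives the bound
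\[
\Delta\sum_{j\ge0}\Gamma_j^2\,\bar h(j\Delta)^2+\Kf\int\Big(\int_0^\ell\bar h\Big)^2\mu_\Delta(\dd\ell).
\]
The last integral equals $2\int_0^\infty a_\Delta(s)\bar h(s)\int_0^s\bar h\,\dd s$. Since $a_\Delta\le a_+$, and $\Gamma_j\le\Gamma_+$ on the $j$th cell, the first claim follows.

The function $a_+$ satisfies \eqref{C} whenever $a$ does, so we drop the subscript. We must bound $\int\Gamma^2a^{2p-2}$ and, by Fubini's theorem, $\int a^{p-1}F$, where $F(s)=\int_s^\infty a^p$.

Let $p=3/2$. The first integral is at most $\Gamma(0)^3$. The second equals $\int a(s)^{3/2}\int_0^sa^{1/2}\,\dd s$. It is at most $\Gamma(0)^2$, because $\int_0^sa^{1/2}\le(s\Gamma(0))^{1/2}$ and $sa(s)\le\Gamma(0)$.

For $p<3/2$ we use Hardy's inequality
\[
\int_0^\infty s^{c-1}\Big(\int_s^\infty b\Big)^q\dd s\le(q/c)^q\int_0^\infty s^{c-1+q}b(s)^q\dd s\qquad(q\ge1,\ c>0,\ b\ge0).
\]
Combined with H\"older's inequality, and with $q=2-1/p$ in the second line, it gives
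\begin{align*}
\int\Gamma^2a^{2p-2}&\le\Big(\int s^{2-2p}\Gamma^{2p}\Big)^{1/p}\Big(\int s^2a^{2p}\Big)^{1-1/p}\lesssim\int s^2a^{2p},\\
\int a^{p-1}F&\le\Big(\int s^{1-q}F^q\Big)^{1/q}\Big(\int sa^{2p-1}\Big)^{1-1/q}\lesssim\int sa^{2p-1}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:G}
For every $a\in\cA$ and $t_1>0$, $\sqrt TZ\Longrightarrow G$ in $C([0,t_1])$. This remains true if $a$ is replaced by trawl functions $a_n$ with $\int(1+\ell)|\mu_n-\mu|(\dd\ell)\to0$. Jointly with $\sqrt TZ$, the analogous processes for the $q$ stretches of Corollary \ref{cor:t} converge to independent copies $G_1,\ldots,G_q$ of $G$, and $G=q^{-1/2}\sum_jG_j$.
\end{lemma}

\begin{proof}
Tightness follows from part 1 of Lemma \ref{lem:inc}. The same bound lets us replace a fixed lag $t$ by a grid point $t_n\to t$.

If $\mu=\mu^{(1)}+\mu^{(2)}$, then $X$ has the law of a sum of independent trawl processes $X^{(1)}+X^{(2)}$. The difference $\hat V-\hat V^{(1)}$ is $\hat V^{(2)}$ plus a cross term. We bound the former by \eqref{covZ}, and the latter by the Cauchy--Schwarz inequality and \eqref{csq}. For grid points $t\le t_1$ this gives
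\begin{equation}\label{split}
T\,\Var\big(\hat V(t)-\hat V^{(1)}(t)\big)\lesssim t\,\Gamma(0)\Gamma^{(2)}(0)+t^2a^{(2)}(0)\lesssim\int(1+\ell)\mu^{(2)}(\dd\ell).
\end{equation}
Comparing $\mu$ and $\mu_n$ with $\mu\wedge\mu_n$ reduces the second assertion to the first. Next take $\mu^{(1)}=\one_{(0,R]}\mu$. As $R\to\infty$, the right side of \eqref{split} tends to $0$, and the covariance \eqref{covG} of $\mu^{(1)}$ increases to that of $\mu$. So we may assume that $X$ is $R$-dependent.

Put $U_t(x)=\frac12(X_{x+t}-X_x)^2$. Since $X$ is continuous in $L^4$, the difference $U_{t_n}([x/\Delta]\Delta)-U_t(x)$ tends to $0$ in $L^2$, uniformly in $x$. As a process in $x$, it has a bounded range of dependence. Therefore
\[
\sqrt TZ(t_n)-T^{-1/2}\int_0^T\big(U_t(x)-\E U_t(x)\big)\dd x\to0\quad\text{in }L^2 .
\]
The CLT for stationary finitely dependent sequences, applied to the integrals over unit intervals, gives the convergence of the finite-dimensional laws. It also gives the statement about disjoint stretches. The limiting covariance is
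\begin{multline*}
\int_\R\Cov(U_s(x),U_t(0))\dd x=\frac12\int_\R\big[\Gamma(x+s-t)-\Gamma(x+s)-\Gamma(x-t)+\Gamma(x)\big]^2\dd x\\
+\Kf\int(s\wedge\ell)(t\wedge\ell)\mu(\dd\ell).
\end{multline*}
By Plancherel's theorem this equals \eqref{covG}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BN11} O.~E. Barndorff-Nielsen. Stationary infinitely divisible processes. \textit{Braz. J. Probab. Stat.} 25, 2011.
\bibitem{BNBV} O.~E. Barndorff-Nielsen, F.~E. Benth and A.~E.~D. Veraart. \textit{Ambit Stochastics}. Springer, 2018.
\bibitem{BLSV} M. Bennedsen, A. Lunde, N. Shephard and A.~E.~D. Veraart. Inference and forecasting for continuous-time integer-valued trawl processes. \textit{J. Econometrics} 236, 2023.
\bibitem{BergSong} S. Berg and H. Song. Efficient shape-constrained inference for the autocovariance sequence from a reversible Markov chain. \textit{Ann. Statist.} 51, 2023.
\bibitem{dlPG} V.~H. de la Pe\~na and E. Gin\'e. \textit{Decoupling: From Dependence to Independence}. Springer, 1999.
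\bibitem{DRR} P. Doukhan, F. Roueff and J. Rynkiewicz. Spectral estimation for non-linear long range dependent discrete time trawl processes. \textit{Electron. J. Stat.} 14, 2020.
\bibitem{Geyer} C.~J. Geyer. Practical Markov chain Monte Carlo. \textit{Statist. Sci.} 7, 1992.
\bibitem{GLZ} E. Gin\'e, R. Lata{\l}a and J. Zinn. Exponential and moment inequalities for $U$-statistics. In \textit{High Dimensional Probability II}. Birkh\"auser, 2000.
\bibitem{Gold} A. Goldenshluger. Nonparametric estimation of the service time distribution in the $M/G/\infty$ queue. \textit{Adv. in Appl. Probab.} 48, 2016.
\bibitem{Gren} U. Grenander. On the theory of mortality measurement, II. \textit{Skand. Aktuarietidskr.} 39, 1956.
\bibitem{Hajek} J. H\'ajek. Local asymptotic minimax and admissibility in estimation. In \textit{Proc. Sixth Berkeley Symp.}, vol.~1, 1972.
\bibitem{Hosking} J.~R.~M. Hosking. Asymptotic distributions of the sample mean, autocovariances, and autocorrelations of long-memory time series. \textit{J. Econometrics} 73, 1996.
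\bibitem{IM} R. Ibragimov and U.~K. M\"uller. $t$-statistic based correlation and heterogeneity robust inference. \textit{J. Bus. Econom. Statist.} 28, 2010.
\bibitem{MNT} A. M\'at\'e, P. Nevai and V. Totik. Szeg\H{o}'s extremum problem on the unit circle. \textit{Ann. of Math.} 134, 1991.
\bibitem{MS} R. Mukherjee and B. Sen. On efficiency of the plug-in principle for estimating smooth integrated functionals of a nonincreasing density. \textit{Electron. J. Stat.} 13, 2019.
\bibitem{MullerSaw} D.~W. M\"uller and G. Sawitzki. Excess mass estimates and tests for multimodality. \textit{J. Amer. Statist. Assoc.} 86, 1991.
\bibitem{Sauri} O. Sauri. Estimating non-linear functionals of trawl processes. arXiv:2508.19949, 2025.
\bibitem{SV} O. Sauri and A.~E.~D. Veraart. Nonparametric estimation of trawl processes: theory and applications. arXiv:2209.05894, 2022.
\bibitem{SY} N. Shephard and J.~J. Yang. Continuous time analysis of fleeting discrete price moves. \textit{J. Amer. Statist. Assoc.} 112, 2017.
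\bibitem{Tsy} A.~B. Tsybakov. \textit{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Zhang} C.-H. Zhang. Risk bounds in isotonic regression. \textit{Ann. Statist.} 30, 2002.
\end{thebibliography}
\end{document}
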